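# RECOGNIZING THE MATRICES PROCESSED BY LEMKE'S ALGORITHM IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

> Lemke's algorithm *processes* a matrix $M$ if it finds a solution of $Mz-w=q$; $z\ge 0$; $w\ge 0$; $z^Tw=0$ for every feasible, non-degenerate $q$. With Lemke's covering vector $(1,\dots,1)$, deciding whether it does so is shown to be PSPACE-complete. This holds even when $M$ has no zero principal minor and a solution exists for every $q$. For general $M$, it is also PSPACE-hard to decide whether some positive covering vector will serve.
>
> Hence neither class of matrices has a characterization in the polynomial hierarchy, unless that hierarchy equals PSPACE. The proof rests on a device by which a path tests its own right-hand side.

## A. Introduction

This paper concerns the range of Lemke's scheme [12] for the system

$$Mz-w=q;\qquad z\ge 0;\qquad w\ge 0;\qquad z^Tw=0. \tag{1}$$

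The scheme adjoins a *covering vector* $d>0$ and follows an adjacent extreme point path from a known ray. It stops either at a solution or on a second ray. Lemke took $d=e$, the column of ones.

Let $\Lambda(d)$ be the class of matrices for which the scheme finds a solution for every feasible, non-degenerate $q$. Call $M$ a *Q-matrix* if (1) has a solution for every $q$. We prove the following (Theorems 4 and 5).

1. Membership in $\Lambda(e)$ is PSPACE-complete, even among Q-matrices with no zero principal minor.
2. It is PSPACE-hard to distinguish Q-matrices in $\Lambda(e)$ from Q-matrices that lie in no $\Lambda(d)$.

As to earlier work, Lemke showed that $\Lambda(e)$ contains the matrices now called copositive-plus. Further classes were found by Eaves [6], Karamardian [11], Garcia [8], Aganagić and Cottle [3], and many others; see [4]. Adler and Verma [2] survey this search, one of the main themes of the subject. The results above show that no condition in the polynomial hierarchy completes it, unless that hierarchy equals PSPACE.

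Several individual matrix classes are known to be co-NP-complete [15]. The closest result to ours is that of Goldberg, Papadimitriou and Savani [10], who proved it PSPACE-complete to compute the end of a Lemke–Howson path of a given game.

Results of that kind concern one right-hand side, and they do not settle a question about all of them. When a computation is written in the form (1), its constants are the components of $q$. A different $q$ corrupts every step, and may lead the path to a ray whatever the true outcome of the computation. The main new step, Theorem 1, removes this difficulty. It adjoins pairs of variables that turn the path back unless the right-hand side nearly satisfies prescribed linear inequalities, whatever constants the new equations themselves receive.

Three ingredients are borrowed. The piecewise linear view of (1) is standard [7]. Laying out a quantified formula as a path problem in the plane is due to Goldberg [9], and was adapted by Adler, Daskalakis and Demaine [1]. The evaluation of grid data by piecewise linear circuits follows [5] and [10]. The versions needed here are proved below.

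## B. Hardness Proofs

We write $x^+$ and $x^-$ for the positive and negative parts of a column $x$, and $\|x\|$ for the sum of the absolute values of its components. The first unit column is $e_1$. A rational number is *short* if its length is bounded by a polynomial in the length of the data. Each short bound used below comes from Cramer's rule or from composing polynomially many affine maps, and can be computed in polynomial time.

For $M$ of order $n$, the scheme moves among the solutions of

$$Mz+z_0d-w=q;\qquad z\ge0;\qquad w\ge 0;\qquad z^Tw=0. \tag{2}$$

It starts on the ray $E_0^*$, where $z=0$ and $z_0$ is large. It *succeeds* if it reaches $z_0=0$, and *fails* if it first enters a second ray along which $z_0$ stays positive.

*Def. 1.* The column $q$ is *feasible* if $Mz\ge q$ for some $z\ge0$. It is *non-degenerate* if it is not a linear combination of fewer than $n$ columns of $(M,d,-I)$. The matrix $M$ belongs to $\Lambda(d)$ if the scheme succeeds for every feasible, non-degenerate $q$.

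Suppose the scheme fails after passing only through non-degenerate bases. Then it fails for all nearby $q$, since the same bases remain feasible and the direction of the last ray does not depend on $q$. We refer to this as *persistence of failure*.

*Def. 2.* A *form* is a function $\alpha^Tx^++\beta^Tx^-$ with $\alpha,\beta$ rational. A *system* of order $n$ is a map $G:\mathbb R^n\to\mathbb R^{n-1}$ whose components are forms, and which has rank $n-1$ on each orthant. A column is *generic* if its components are linearly independent over the rationals.

Genericity survives deletion of components, multiplication by a non-zero real number, and invertible rational linear maps. A generic column can be extended generically by a component taken from any open interval.

We shall enlarge systems by adjoining new variables and equally many new equations. In every case the new equations are non-singular in the new variables on each orthant, so the result is again a system.

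The first lemma is essentially Theorem 1 of [12].

*Lemma 1.* For generic $b$, the set $G^{-1}(b)$ is a disjoint union of closed polygons and *lines*, a line being a polygonal path with a ray at each end. Each closed orthant contains at most one edge. Each vertex has exactly one zero coordinate, and the columns belonging to its other coordinates are independent. The direction of each ray is a non-zero solution of $G(x)=0$.

*Proof.* Since $b$ lies in no rational hyperplane, the columns belonging to the non-zero coordinates of a solution have rank $n-1$. So at most one coordinate vanishes. The solutions in a closed orthant are its intersection with a straight line. If $x_i=0$ at a solution, then $x_i$ is a parameter on that straight line in each of the two adjoining orthants. Hence exactly two edges meet there. The last assertion holds because $G$ is linear on each closed orthant.

*Def. 3.* A system is a *passage* if $G(x)=0$ has a solution $x<0$ and a solution $x>0$. For each $b$, the solutions of $G(x)=b$ in the closed negative orthant then form a ray, the *entrance*. Those in the closed positive orthant form a ray, the *exit*. We say that $G$ *passes* $b$ if $G^{-1}(b)$ contains a continuous path from the entrance to the exit.

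Such a path will always be prolonged along the two rays, so that its time $\tau$ runs over the whole real axis. If $G$ passes $b$, it passes every positive multiple of $b$.

Our basic element is the *switch*, the pair of equations $S(u,v)=p$, where $p=(p_1,p_2)$ and

$$S(u,v)=\big(\,|u|-2v^+,\ \ |v|-2u^-\,\big). \tag{3}$$

This is a complementarity problem of order two. Its determinants on the four quadrants are $1,-1,1,3$.

*Lemma 2.* (a) Let $(u,v)$ move continuously from the open negative quadrant to the open positive quadrant, and let $p=S(u,v)$. Then there are times $\sigma,\sigma'$ such that

$$p_2(\sigma)\le0,\ \text{ and } p_1\ge0 \text{ up to time }\sigma;\qquad p_1(\sigma')\le0,\ \text{ and } p_2\ge0\text{ from time }\sigma'\text{ on}.$$

(b) The map $S$ has three continuous right inverses:

- $\varphi_-$, defined outside the quadrant $p_1<0<p_2$;
- $\varphi_+$, defined outside the quadrant $p_2<0<p_1$;
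- $\varphi_0$, defined for $p\ge0$.

The maps $\varphi_-$ and $\varphi_+$ agree for $p\le0$. The map $\varphi_0$ agrees with $\varphi_-$ where $p_1=0$, and with $\varphi_+$ where $p_2=0$. Finally, $\varphi_-(p)<0$ if $p_1>0$ and $2p_1+p_2>0$, while $\varphi_+(p)>0$ if $p_2>0$ and $p_1+2p_2>0$.

*Proof.* For (a), take $\sigma$ to be the first time that $v=0$, and $\sigma'$ the last time that $u=0$. For (b), put

$$\varphi_0=(p_1,-p_2);\qquad \varphi_-=-(p_1,\ 2p_1+p_2)\ \text{ if } 2p_1+p_2\ge0;\qquad \varphi_+=(p_1+2p_2,\ p_2)\ \text{ if }p_1+2p_2\ge0.$$

On the rest of their domains let $\varphi_-$ and $\varphi_+$ both equal $\frac13(p_1+2p_2,\,-2p_1-p_2)$. This point satisfies $u\le0\le v$ there. The assertions follow by substitution in (3).

### Testing the Right-Hand Side

*Theorem 1.* Let $G$ be a passage, let $\ell_1,\dots,\ell_m$ be rational linear functions of $b$, and let $\omega>0$ be rational. In polynomial time one can adjoin variables and equations to $G$ so as to obtain a passage $G'$ with the following properties.

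(i) If $G'$ passes a generic column $(b,b')$, then $G$ passes $b$, and $\ell_i(b)\ge-\omega\|b\|$ for every $i$.

(ii) If $G$ passes a generic $b$ with $\ell_i(b)>0$ for every $i$, then $G'$ passes some generic column $(b,b')$.

*Proof.* Put $\ell_0=0$. Choose a short $\varepsilon>0$ so that all coefficients of the functions $\varepsilon\ell_i(b)$ and of the forms $\varepsilon\ell_i(G(x))$ are at most 1 in absolute value. For $0\le i\le m$ we may then write

$$e^Tx-\varepsilon\ell_i(G(x))=P_i-N_i,$$

where $P_i$ is a non-negative combination of the components of $x^+$, and $N_i$ is one of the components of $x^-$.

Adjoin a variable $\lambda$ and the equation $\lambda-e^Tx=\theta_0$. Define

$$\theta_i=\theta_0+\varepsilon\ell_i(b);\qquad h_i=P_i+N_i-|\lambda|.$$

Every solution satisfies $P_i-N_i=\lambda-\theta_i$. Therefore

$$h_i=\theta_i+2P_i\ \text{ if }\lambda\le0;\qquad h_i=-\theta_i+2N_i\ \text{ if }\lambda\ge0. \tag{4}$$

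Note that $P_i=0$ on the entrance of $G$, and $N_i=0$ on its exit.

Let $L$ be a short number such that, for every $b$, the end-points of the entrance and the exit of $G$ have norm at most $L\|b\|$. Put $\eta=\min\{1,\ \varepsilon\omega/(2L+2)\}$. Adjoin $m+1$ switches $S(u_i,v_i)=p$, with

$$\begin{aligned}p&=\big(h_i+\eta|\lambda|+\beta_i,\ \ |\lambda|-\gamma_i\big)&&\text{for }1\le i\le m,\\ p&=\big(|\lambda|-\gamma_0,\ \ h_0+\eta|\lambda|+\beta_0\big)&&\text{for }i=0.\end{aligned} \tag{5}$$

This defines $G'$. The column $b'$ consists of $\theta_0$, the $\beta_i$ and the $-\gamma_i$.

Suppose all right-hand sides vanish. At the negative and the positive solution of $G(x)=0$, the variable $\lambda$ has the sign of $x$, and $h_i=0$ by (4). So $p>0$ in every switch, and Lemma 2(b) shows that $G'$ is a passage.

To prove (i), take a path from the entrance to the exit of $G'$. Its $x$-part shows that $G$ passes $b$. Along it, $\lambda$ runs from $-\infty$ to $+\infty$. Put

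$$T=L\|b\|+|\theta_0|.$$

By Lemma 1, $x$ can leave the entrance of $G$ only through its end-point, and there $|\lambda|\le T$. Hence, for any $T'\ge T$, the point $x$ is on the entrance at the first time that $\lambda=-T'$. Likewise it is on the exit at the last time that $\lambda=T'$.

Fix $i\ge1$, and apply Lemma 2(a) to switch $i$. We have $|\lambda(\sigma)|\le\gamma_i$, so $\gamma_i>0$ by genericity. From time $\sigma'$ on we have $|\lambda|\ge\gamma_i$, and so $\lambda(\sigma')\ge\gamma_i$. By (4),

$$0\ge p_1(\sigma')\ge-\theta_i+\eta\gamma_i+\beta_i.$$

Let $T'=\max\{\gamma_i,T\}$, and let $\tau$ be the first time that $\lambda=-T'$. Then $\tau\le\sigma$, so

$$0\le p_1(\tau)=\theta_i+\eta T'+\beta_i.$$

Subtracting, and using $T'-\gamma_i\le T$, we obtain $2\theta_i\ge-\eta T$.

For switch 0 the argument is reversed in time. Here $|\lambda(\sigma')|\le\gamma_0$ and $\lambda(\sigma)\le-\gamma_0$, so

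$$0\ge p_2(\sigma)\ge\theta_0+\eta\gamma_0+\beta_0.$$

The last time that $\lambda=T'=\max\{\gamma_0,T\}$ is no earlier than $\sigma'$. At that time $0\le p_2=-\theta_0+\eta T'+\beta_0$. Hence $2\theta_0\le\eta T$.

The constants $\beta_i,\gamma_i$ have now been eliminated, and

$$\varepsilon\ell_i(b)=\theta_i-\theta_0\ge-\eta T. \tag{6}$$

Also $\theta_0\ge\theta_1-\|b\|$, so that $|\theta_0|\le\|b\|+\eta T/2$. Since $\eta\le1$, this gives $T\le(2L+2)\|b\|$. Now (i) follows from (6).

To prove (ii), choose $\theta_0<0$ so near to zero that $\theta_i>0$ for all $i\ge1$. Take a path $x(\tau)$ from the entrance to the exit of $G$. Choose a compact interval $I$ of times such that before $I$ the point $x$ is on the entrance and $\lambda<0$, while after $I$ it is on the exit and $\lambda>0$.

Write $\beta_i=\beta_i'-\eta\gamma_i$, and require $|\beta_i'|<|\theta_i|$. Then (5) gives

$$p_1=h_i+\beta_i'+\eta p_2\ \text{ for } i\ge1;\qquad p_2=h_0+\beta_0'+\eta p_1\ \text{ for } i=0.$$

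Take each $\gamma_i$ so large that $p<0$ throughout $I$, for all such $\beta_i'$.

Before $I$ we have $h_i=\theta_i$, so in every switch $p_1<0$ implies $p_2<0$. After $I$ we have $h_i=-\theta_i$, so $p_2<0$ implies $p_1<0$. We may therefore put $(u_i,v_i)=\varphi_-(p)$ up to the end of $I$, and $(u_i,v_i)=\varphi_+(p)$ afterwards. The result is continuous. Since $p>0$ at very early and very late times, it joins the entrance of $G'$ to its exit.

The constants were chosen successively from open intervals, so $(b,b')$ can be taken generic. This concludes the proof.

### Encoding a Formula

It is PSPACE-complete [14] to decide the truth of a formula

$$\Phi=\exists i_1\,\forall j_1\cdots\exists i_k\,\forall j_k\ \ \psi(i,j),$$

where $\psi$ is propositional. We read $i=i_1\cdots i_k$ and $j=j_1\cdots j_k$ as binary numerals.

*Theorem 2.* Given $\Phi$, one can construct in polynomial time a passage $G$ and a rational $\rho$, $0<\rho\le1$, such that a generic $b$ with $\|b-e_1\|\le\rho$ is passed by $G$ if and only if $\Phi$ is true.

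*Proof.* We construct in turn a plane graph, a function, a system and a switch.

*The graph.* Put $W=2^{k+1}$. Let $\nu(j)$ be the exponent of 2 in $j$, with $\nu(0)=\infty$. The graph $\Gamma$ has the nodes $(2i,2j)$ for $0\le i<2^k$ and $0\le j\le2^k$. Its edges are the following segments:

- from $(2i,2j)$ to $(2i,2j+2)$, when $j<2^k$ and $\psi(i,j)$ is true;
- from $(2i-2,2j)$ to $(2i,2j)$, when $i\ge1$ and $\nu(i)<\nu(j)$.

A *block* of order $r$ is the subgraph on the nodes with $\alpha2^r\le i<(\alpha+1)2^r$ and $\beta2^r\le j\le(\beta+1)2^r$, for integers $\alpha,\beta$. Its top row and its bottom row are each connected. Say that it *conducts* if these rows are joined within it.

A block of order 0 conducts exactly when $\psi(i,j)$ is true. For $r\ge1$, the left and right halves of a block are joined only along the top and bottom rows. Each half consists of two blocks of order $r-1$ in series. So the block conducts if and only if there is a half in which both blocks conduct. By induction, the origin is joined in $\Gamma$ to the top row, at height $W$, if and only if $\Phi$ is true.

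*The function.* Let

$$H(s,y)=\max_a\big(1-\max\{|s-a_1|,|y-a_2|\}\big)^+,$$

where $a$ ranges over the integer points of $\Gamma$. On the square $[-1,W]^2$, the function $H$ is computed by a circuit

$$g_j=A_j(s,y,g_1^+,\dots,g_{j-1}^+)\quad(1\le j\le J);\qquad H=A_0(s,y,g_1^+,\dots,g_J^+). \tag{7}$$

Here $J$ is polynomially bounded, and the $A_j$ are affine with short dyadic coefficients.

To see this, note that such circuits can form maxima, minima, absolute values and Boolean operations. So it suffices to treat the points $a$ in one residue class modulo 4. After a shift and a division by 4, these have integer coordinates, and each input $t$ lies in $[0,2^\mu-1]$, with $\mu$ polynomially bounded.

Replacing $t$ successively by $|t-2^r|$, for $r=\mu-1,\dots,0$, and then taking $\min\{t,1-t\}$, gives the distance from $t$ to the nearest integer. If this distance is at most $1/4$, the digits of that integer are found as follows. For $r=\mu-1,\dots,0$, truncate $2(t-2^r)+3/2$ to $[0,1]$ to get a digit, and subtract $2^r$ times this digit from $t$.

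From the digits of both inputs, a Boolean circuit computes the indicator $\chi$ of membership in $\Gamma$. If $\delta_1,\delta_2$ are the two distances, the required value is $\min\{\chi,\,1-4\delta_1,\,1-4\delta_2\}^+$. When either distance exceeds $1/4$, this is zero whatever $\chi$ may be. This establishes (7).

*The system.* Take variables $s,y,s_1,s_2,y_1,y_2,\xi_1,\dots,\xi_J$. Use the abbreviations

$$\bar s=s_1^+-s_2^+-1;\qquad \bar y=y_1^+-y_2^+-1;\qquad D=s_2^+-s_1^-;\qquad \zeta_j=\xi_j^+-s_2^+ .$$

With $\varepsilon=1/(96W)$, impose the equations

$$\begin{gathered}s_1=s+1;\qquad s_2=s-W;\qquad y_1=y+1;\qquad y_2=y-W;\\ \xi_j=D+A_j(\bar s,\bar y,\zeta_1,\dots,\zeta_{j-1})\qquad(1\le j\le J);\end{gathered} \tag{8}$$

$$A_0(\bar s,\bar y,\zeta_1,\dots,\zeta_J)-\tfrac14+y-\bar y-D+\varepsilon(y-s)=0. \tag{9}$$

Collecting the constants on the right, write these as $G_0(x)=b^*$. For any right-hand side $b$, equations (8) determine all the variables from $(s,y)$, and (9) becomes an equation $f_b(s,y)=0$. There is a short $C$ such that $|f_b-f_{b^*}|\le C\|b-b^*\|$ on the whole plane.

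On each orthant, the coefficient of $y$ in $f_b$ is $\varepsilon$ plus a dyadic number, and so is not zero. Thus $G_0$ is a system. If $b=0$, then $D=s$ and $\bar s=\bar y=0$. By induction $\xi_j=s$, and then $f_0=(1+\varepsilon)(y-s)$. So the solutions of $G_0(x)=0$ are the multiples of $e$. Hence $G_0$ is a passage. For generic $b$ its only rays are the entrance and the exit, and these are the two ends of one line.

For $b=b^*$, the numbers $\bar s,\bar y$ are the truncations of $s,y$ to $[-1,W]$. Also $D=s-\bar s$ and $s_2^+=D^+$. It follows that

$$f_{b^*}=H(s,\bar y)-\tfrac14+y-\bar y+\varepsilon(y-s)\qquad\text{for }-1\le s\le W. \tag{10}$$

Since $|\zeta_j|\le|\xi_j-D|$, induction gives short bounds for all the $|\xi_j-D|$, valid on the whole plane. Then (9) bounds $|y-s|$. Changing $b$ by at most 1 alters these bounds by a short amount. So there is a short $R>W$ such that, for $\|b-b^*\|\le1$, all coordinates of every solution differ from $s$ by less than $R$. In particular, every solution with $s\ge R$ is on the exit.

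*The switch.* Obtain $G$ from $G_0$ by adjoining $S(u,v)=p$, with

$$p_1=R+2-s;\qquad p_2=|s|+|y|-\tfrac78. \tag{11}$$

With constants deleted, the solutions $-e$ and $e$ give $p=(1,2)$ and $p=(-1,2)$. By Lemma 2(b), $G$ is a passage.

Now take a generic right-hand side so near to the stated one that $|f_b-f_{b^*}|\le1/32$, and that the constants in (11) change by at most $1/32$. By (10),

$$|f_b-H+\tfrac14|\le\tfrac1{16}\qquad\text{on }[-1,W]^2. \tag{12}$$

Suppose $\Phi$ is false. Let $U$ be the union of the open squares of side 2 centered at the integer points of the component of the origin in $\Gamma$. This component misses the top row, so the closure of $U$ lies in $[-1,W]^2$. Distinct components of $\Gamma$ are at distance at least 2 in the maximum norm, so $H=0$ on the boundary of $U$. By (12), $f_b<0$ there. A path from the entrance therefore never enters $U$. Along it $|s|+|y|\ge1$, and so $p_2>0$. By Lemma 2(a), it cannot reach the exit.

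Suppose $\Phi$ is true. Consider the curve that ascends the axis $s=0$ from $y=-\infty$ to the origin, follows $\Gamma$ to $(0,W)$, and then ascends the axis to $y=+\infty$. The line of $G_0$ runs from $s=-\infty$ to $s=+\infty$, so its image in the plane meets this curve.

Now $H\ge1/2$ on $\Gamma$, and $H(0,y)=1+y$ for $-1\le y\le0$. By (10) and (12), the zeros of $f_b$ on the curve have $s=0$ and $|y|\le13/16$. Hence $p_2<0$ at some point of the line.

Along the line, $p_1$ vanishes just once, at a time $\tau_2$ on the exit, and $p_2>0$ from then on. Let $\tau_1<\tau_2$ be the last time at which $p_2=0$. Move forward to $\tau_2$ with $(u,v)=\varphi_-(p)$, then back to $\tau_1$ with $\varphi_0(p)$, and then forward to infinity with $\varphi_+(p)$. By Lemma 2(b), this is a continuous path from the entrance of $G$ to its exit.

Finally, the first equation of (8) has right-hand side 1. Subtracting multiples of it from the other equations turns the stated right-hand side into $e_1$, and distorts distances by a short factor only. This yields $\rho$, and concludes the proof.

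*Theorem 3.* Given $\Phi$, one can construct in polynomial time a passage that passes some generic column if and only if $\Phi$ is true.

*Proof.* Let $G$, of order $n$, and $\rho$ be as in Theorem 2. Apply Theorem 1 with $\omega=\rho/(4n)$ and the functions $2\omega b_1\pm b_j$, for $2\le j\le n-1$.

If $\Phi$ is true, every generic $b$ near enough to $e_1$ satisfies the hypothesis of (ii).

Conversely, let $G'$ pass a generic $(b,b')$, and put $t=\sum_{j\ge2}|b_j|>0$. By (i), $|b_j|\le2\omega(b_1+\|b\|/2)$ for $j\ge2$. Summing,

$$t\le\tfrac{\rho}{2}\big(b_1+\tfrac12|b_1|+\tfrac12t\big).$$

This forces $b_1>0$ and $t\le\rho b_1$. So $b/b_1$ is generic, lies within $\rho$ of $e_1$, and is passed by $G$. Hence $\Phi$ is true.

### Construction of the Matrices

*Theorem 4.* Given $\Phi$, one can construct in polynomial time two integer Q-matrices $M$ and $M'$, the second with no zero principal minor, such that:

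(i) if $\Phi$ is false, then $M$ and $M'$ belong to $\Lambda(e)$;

(ii) if $\Phi$ is true, then $M'\notin\Lambda(e)$, and $M\notin\Lambda(d)$ for every real $d>0$.

*Proof.* Let $G$ be the passage of Theorem 3. In each orthant, the solutions of $G(x)=0$ lie on a straight line with a short direction vector. So there is a short $\delta$, $0<\delta<1$, such that every solution with components of both signs has $\|x^+\|>\delta\|x\|$ and $\|x^-\|>\delta\|x\|$.

Adjoin five variables $r,k_1,\dots,k_4$ and the equations

$$\begin{aligned}|r|&=\|x\|+c_0,\\ k_1&=\|x^+\|+r^+-\delta\|x\|+c_1,\\ k_2&=\delta\|x\|-\|x^-\|-r^++c_2,\\ k_3&=\delta\|x\|-\|x^-\|-r^-+c_3,\\ k_4&=\tfrac12\delta\|x\|-k_1^--k_2^++c_4.\end{aligned} \tag{13}$$

Write the enlarged system as $\hat G(X)=\hat b$, where $\hat b=(b,c_0,\dots,c_4)$. Define the form

$$h=k_1^-+k_3^+-k_4^+ .$$

A non-zero solution of $\hat G(X)=0$ has $x\ne0$. With $\|x\|=1$, it is of one of the following types.

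| Type | $x$ | $r$ | signs of $k_1,\dots,k_4$ | $h$ | $h+k_2^+$ |
|---|---|---|---|---|---|
| 1 | negative | $-1$ | $-,-,-,-$ | $\delta$ | $\delta$ |
| 2 | positive | $-1$ | $+,+,-,-$ | $0$ | $\delta$ |
| 3 | positive | $+1$ | $+,-,+,+$ | $\delta/2$ | $\delta/2$ |
| 4 | negative | $+1$ | $+,-,-,+$ | $-\delta/2$ | $-\delta/2$ |
| 5 | both signs | $\pm1$ | $+,-,-,+$ | $-\delta/2$ | $-\delta/2$ |

Put $h'=h+k_2^++\sum_j\varepsilon^jX_j$. For each orthant, the linear piece of $\hat G$ has a kernel spanned by a short vector. The corresponding linear piece of $h'$, evaluated at that vector, is a non-zero polynomial in $\varepsilon$ with short coefficients. So a short $\varepsilon>0$ can be chosen for which $(\hat G,h')$ is non-singular on every orthant, and $h'$ has the signs of the last column of the table.

*The matrices.* Write $F=(\hat G,h)$ as $F(X)=AX^+-BX^-$. Let $-a$ be the solution of type 1, so that $a>0$, and put $\Delta=\operatorname{diag}(a)$. Since $h(-a)>0$, the matrix $B$ is non-singular. Define

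$$M=\Delta^{-1}B^{-1}A .$$

Define $M'$ in the same way from $h'$. Its principal minors are non-zero because $(\hat G,h')$ is non-singular on every orthant. Multiplying either matrix by a positive integer only rescales $z$, so denominators may be cleared at the end.

Under the substitution $z=X^+$, $w=\Delta^{-1}X^-$, system (2) becomes

$$F(X)=z_0F(-\Delta d)+B\Delta q. \tag{14}$$

For $d=e$, writing $B\Delta q=(\hat b,c_5)$, this reads

$$\hat G(X)=\hat b;\qquad h(X)=h(-a)\,z_0+c_5. \tag{15}$$

The same holds for $M'$, with $h'$ in place of $h$.

Let $q$ be generic. The scheme with $d=e$ follows the line $\mathcal L$ of $\hat G^{-1}(\hat b)$ that begins in the negative orthant, until $z_0$ vanishes. The other end of $\mathcal L$ is a ray of one of the types 2 to 5, since the negative orthant contains only one edge. If it is of type 4 or 5, then $z_0\to-\infty$ along it, and the scheme succeeds.

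*Proof of* (i). If the other end is of type 2 or 3, then the $x$-part of $\mathcal L$ shows that $G$ passes the generic column $b$. This is impossible when $\Phi$ is false. So the scheme succeeds for all generic $q$, with either matrix. By persistence of failure, it succeeds for all non-degenerate $q$.

*Both are Q-matrices.* The columns $q$ for which (1) is solvable form a finite union of closed cones. So it suffices to treat generic $q$, and only when $\mathcal L$ ends in a ray of type 2 or 3.

Changing the sign of $r$ and recomputing $k_1,\dots,k_4$ is a homeomorphism of $\hat G^{-1}(\hat b)$ onto itself. If $\mathcal L$ contained a point with $r=0$, it would be its own image, and would have an end of type 4. Hence $r<0$ throughout $\mathcal L$. Its image therefore runs from a ray of type 4 to a ray of type 3. Along this image $z_0$ goes from $-\infty$ to $+\infty$. A point where $z_0=0$ gives a solution of (1).

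*Proof of* (ii). Let $G$ pass the generic column $b$, along the line $x(\tau)$. Choose $c_0,\dots,c_4$ successively as follows, keeping $\hat b$ generic.

- Take $c_0>0$, and put $r=-\|x\|-c_0$.
- On the entrance, $k_1=c_1-\delta\|x\|$. On the rest of the line, $k_1-c_1$ is bounded below. Take $c_1$ so large that $k_1$ vanishes just once, in the interior of the entrance, and is positive afterwards.
- Take $c_2<0$ and $c_3<0$. Then $k_2<0$ on the entrance, and $k_3<0$ everywhere.
- The function $k_4-c_4$ tends to $-\infty$ at both ends. Take $c_4$ so that $k_4<0$ everywhere.

We obtain a line $X(\tau)$ of $\hat G^{-1}(\hat b)$ running from a ray of type 1 to a ray of type 2.

Along this line $h'$ is bounded below. Take $c_5$ generic and less than the bound. Then $z_0>0$ on the whole line, and the scheme fails for $M'$ with $d=e$.

Now consider $M$, with any $d>0$. Let $X^\circ$ be the point of the line where $k_1=0$. Its other coordinates are negative. Call the part of the line from $X^\circ$ onward the *tail*. The form $h$ vanishes identically on each closed orthant that contains an edge of the tail. Choose $q$ so that (14) becomes

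$$F(X)=F(X^\circ)+(z_0-1)\,F(-\Delta d). \tag{16}$$

The ray $E_0^*$ is then $X=X^\circ-(z_0-1)\Delta d$, for $z_0\ge1$.

The last component of $F(-\Delta d)$ is the $k_1$-coordinate of $\Delta d$, which is positive. In the orthants of the tail, the last equation of (16) therefore forces $z_0=1$. The remaining equations then reduce to $\hat G(X)=\hat b$, whatever $d$ may be.

At each vertex of the tail, the columns of $F$ belonging to the non-zero coordinates are independent, by Lemma 1, and have last component zero. Together with the column of $z_0$, they form a non-degenerate feasible basis. The scheme thus goes from $E_0^*$ through the whole tail, with $z_0=1$, and ends on a second ray.

By persistence, it also fails for a nearby non-degenerate $q$. In both cases $q$ is feasible, since the matrices are Q-matrices. This concludes the proof.

## C. Discussion

Theorem 4 gives lower bounds. For Lemke's own covering vector there is a matching upper bound.

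*Theorem 5.* (a) Membership of a rational matrix in $\Lambda(e)$ is PSPACE-complete. It remains so among Q-matrices with no zero principal minor.

(b) Let $\mathcal C$ be any class of rational matrices that contains the rational Q-matrices of $\Lambda(e)$ and is contained in $\bigcup_{d>0}\Lambda(d)$. Then membership in $\mathcal C$ is PSPACE-hard.

*Proof.* PSPACE is closed under complement, so both hardness statements follow from Theorem 4.

For the upper bound, consider the hyperplanes spanned by columns of $(M,e,-I)$. The non-degenerate $q$ are those lying on none of them. The set of feasible bases is constant on each open cell of this arrangement. Hence so are the feasibility of $q$ and the outcome of the scheme.

Each cell is defined by inequalities with short coefficients. However many these are, the cell contains a point with short components [13, §10.2]. We may therefore enumerate all $q$ up to a polynomial length, test each for non-degeneracy and feasibility, and run the scheme on it, all in polynomial space. This concludes the proof.

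Part (b) bears on the search for sufficient conditions. Consider any condition on $M$ that can be tested in the polynomial hierarchy and that guarantees success with some covering vector. Unless the hierarchy equals PSPACE, this condition misses infinitely many Q-matrices that the scheme already processes with $d=e$. Otherwise, adding the finitely many exceptions would give a class as in (b). Lemke's hypotheses [12, Theorem 4] and regularity [11] are conditions of this kind, since each can be refuted by a short rational witness.

The usual proofs that a matrix is processed show that every second ray, reached or not, certifies infeasibility; see [2]. The matrices of Theorem 4 are outside the scope of this argument. Every $q$ is feasible for them, and every $q$ has a second ray, of type 3. When $\Phi$ is false, the scheme succeeds because no $q$ leads it onto such a ray. The hardness thus lies in the course of the path, and is present although the existence of a solution is never in doubt.

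The choice $d=e$ in (a) is inessential, since a positive scaling of the rows of $M$ carries $\Lambda(e)$ to any prescribed $\Lambda(d)$. The treatment of degeneracy is also inessential. The lexicographic rule runs the scheme for a nearby non-degenerate $q$, so for a Q-matrix, membership in $\Lambda(d)$ means that this rule solves (1) for every $q$.

Two questions are not settled here. Theorem 4 says nothing about the smaller class $\bigcap_{d>0}\Lambda(d)$ of matrices processed with every covering vector. Also, our matrices are not copositive, so the theorem does not determine the complexity of membership in $\Lambda(e)$ when the first of Lemke's two hypotheses is retained.
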